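\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dto}{\overset{d}{\longrightarrow}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{A Short Proof of a Corrected Central Limit Theorem\\ for Explainable Boosting Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
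\maketitle

\begin{abstract}
Explainable boosting machines fit an additive model with trees that each use one feature. Fang, Tan, Pipping-Gam\'on and Hooker (2026) state a central limit theorem for the fitted components when leaves have diameter $d_n=O(n^{-1/3})$. As printed, the theorem is false: for $d_n\asymp n^{-1/3}$ it can fail at every interior test point. Under weaker hypotheses than theirs, we prove that the standardized error is an asymptotically normal term plus a shift of size $O(\sqrt{nd_n^3})+o_P(1)$. Their conclusion holds exactly when this shift vanishes. In particular it holds when $d_n=o(n^{-1/3})$, and no weaker condition on $d_n$ alone suffices. The proof compares the weights of the ensemble with those of a fit to one feature. It uses only linear algebra, Chernoff's bound and Lindeberg's theorem.
\end{abstract}

\section{Introduction}

An additive model can be inspected through one plot per feature. Explainable boosting machines (EBMs) produce these plots by boosting univariate trees \citep{lou,nori}. To draw conclusions from such a plot, one has to answer a basic question: \emph{how far is the fitted curve likely to be from the true one?}

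\citet{zh} made this question tractable for boosting by averaging the trees, a scheme they call Boulevard. The average converges to a linear smoother, to which Lindeberg's theorem applies. \citet{fth} added dropout and parallel training. \citet{ftph}, henceforth FTPH, carried the approach over to EBMs. They study a parallel algorithm, $E=A$, and a leave-one-out algorithm, $E=B$. Each estimates the component $f_k$ at a point $t$ by a weighted sum $\widehat f_E(t)=r_E^\top y$ of the responses. Their main result, Theorem~4.12, asserts that
\begin{equation}\label{eq:claim}
\frac{\widehat f_E(t)-c_Ef_k(t)}{\norm{r_E}}\dto\cN(0,\sigma^2),
\qquad c_A=\frac{\lambda}{1+\lambda},\quad c_B=1,
\end{equation}
where $\lambda$ is the learning rate. Their argument studies the spectra of the combined kernels and treats three kinds of bias separately. It also invokes the Demko--Moss--Smith theorem on decay of inverse matrices and a union bound over tree structures. We know of no other proof.

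\paragraph{Our contributions.}
The printed statement has a counterexample, so we prove a corrected one and show that the correction is necessary.
\begin{itemize}
\item \textbf{A Short Proof.} Theorem~\ref{thm:main} covers both algorithms and all the leaf sizes that FTPH allow. It gives \eqref{eq:claim} up to a shift that is bounded in probability, and gives \eqref{eq:claim} itself once the leaf diameter $O(n^{-1/3})$ is replaced by $o(n^{-1/3})$. The whole proof is Appendix~\ref{app:main}. It uses no result of FTPH.
\item \textbf{Sharpness.} A linear function and a regular grid violate \eqref{eq:claim} at diameter $n^{-1/3}$ (Proposition~\ref{prop:counter}).
\item \textbf{Interaction between Features.} For Algorithm A, independence of the features cannot replace the orthogonality that FTPH assume, because it gives a larger variance (Proposition~\ref{prop:indep}). For Algorithm B with partitions drawn independently of the sample, no assumption on interaction is needed (Proposition~\ref{prop:free}).
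\end{itemize}

\section{Setup and Notation}\label{sec:setup}

Fix the number of features $p$, a feature $k$, and the $k$-th coordinate $t\in[0,1]$ of a test point.

\begin{assumption}[Additive Lipschitz Model]\label{a:model}
The responses are $y_i=\beta+\sum_{a=1}^pf_a(x_i^{(a)})+\epsilon_i$ for $i\le n$. The $x_i$ are i.i.d.\ on $[0,1]^p$, with a density between $c_1>0$ and $c_2<\infty$. The errors are i.i.d.\ and independent of the design $X=(x_i)_{i\le n}$, with mean zero and variance $\sigma^2\in(0,\infty)$. Each $f_a$ is $L$-Lipschitz, and $\E f_a(x_1^{(a)})=0$.
\end{assumption}

Put $F_a=(f_a(x_i^{(a)}))_{i\le n}$ and $F=\sum_aF_a$. The mean of the entries of $F_a$ is $\bar F_a=O_P(n^{-1/2})$. Let $J=I-\one\one^\top/n$, and call the vectors of $\one^\perp$ \emph{centered}. We write $\norm\cdot$ for the Euclidean and operator norms. The letter $C$ denotes constants that may change from line to line and do not depend on $n$ or on the sample.

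\paragraph{Tree kernels.}
A tree on feature $a$ partitions $[0,1]$ into intervals, its leaves. Its structure vector $s_a(u)\in\R^n$ is the uniform probability vector on the indices $i$ for which $x_i^{(a)}$ shares a leaf with $u$, and is zero if there are none. The matrix $S_a$ with rows $s_a(x_i^{(a)})^\top$ is the orthogonal projector onto vectors that are constant on leaves. Averaging over the law $\cQ_n^{(a)}$ of the partition gives
\[
K_a=\E_{\cQ}S_a,\qquad K=\sum_aK_a,\qquad \kappa=\E_{\cQ}s_k(t).
\]
Thus $K_a$ is symmetric with nonnegative entries, $0\preceq K_a\preceq I$, $K_a\one=\one$, and $K_aJ=JK_a$.

Leaf values may be computed on an independent random subsample. We let a leaf that the subsample misses use all of its points. By symmetry within leaves, $K_a$ and $\kappa$ are then unchanged. The convention of predicting zero in such a leaf is covered at the end of Appendix~\ref{app:main}.

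\section{Algorithms}

Let $g=(g_1,\dots,g_p)$ hold the current centered fitted values of the components. In round $b$, both algorithms fit a tree on each feature $a$ to the residual
\[
e_a(g)=\lambda\Big(Jy-\sum_\ell g_\ell\Big)\quad\text{(Algorithm A)},\qquad
e_a(g)=Jy-\sum_{\ell\ne a}g_\ell\quad\text{(Algorithm B)}.
\]
The tree is centered on the sample and averaged into component $a$ with weight $1/b$. Centering removes any effect of the intercept. These are Algorithms 1 and 2 of FTPH, and we allow any fixed $\lambda>0$. The estimator in \eqref{eq:claim} is the fixed point
\begin{equation}\label{eq:fixed}
g_a=K_ae_a(g),\quad g_a\in\one^\perp\quad(a\le p),\qquad
\widehat f_E(t)=\kappa^\top e_k(g)=:r_E^\top y .
\end{equation}

\paragraph{Closed forms.}
For Algorithm A the common residual satisfies $e=\lambda(Jy-Ke)$, so
\begin{equation}\label{eq:rA}
r_A=(\lambda^{-1}I+K)^{-1}J\kappa .
\end{equation}
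For Algorithm B, suppose that each $I-K_a$ is invertible on $\one^\perp$. Then $e_a=(I-K_a)^{-1}(Jy-\sum_\ell g_\ell)$, and solving gives the formula of FTPH:
\[
\widehat f_B(t)=\kappa^\top(I-K_k)^{-1}\Big(I+\sum_a(I-K_a)^{-1}K_a\Big)^{-1}Jy .
\]
These inverses are badly conditioned, because local averaging nearly preserves smooth functions. We work with \eqref{eq:fixed} directly and do not require them to exist.

\section{Theory}

\begin{assumption}[Integrity]\label{a:integrity}
After finitely many rounds, the partitions are independent draws from the laws $\cQ_n^{(a)}$. These laws may depend on $X$ but not on the errors.
\end{assumption}

If the laws are learned on an independent hold-out sample, we condition on it along with $X$.

\begin{assumption}[Leaf Geometry]\label{a:leaf}
All leaves have length in $[v_n,d_n]$, where $d_n=O(n^{-1/3})$ and $n^{2/3}v_n/\log n\to\infty$.
\end{assumption}

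Let $\cH_a$ be the space of centered vectors whose $i$-th entry is a function of $x_i^{(a)}$.

\begin{assumption}[Feature Interaction]\label{a:inter}
The condition for the algorithm in use holds with probability tending to one.
\begin{itemize}
\item[(A)] The spaces $\cH_1,\dots,\cH_p$ are pairwise orthogonal.
\item[(B)] $\norm{K_aJK_\ell}\le c_3$ for all $a\ne\ell$, where $c_3$ is a constant with $(p-1)c_3<1$.
\end{itemize}
\end{assumption}

\paragraph{Comparison to the hypotheses of FTPH.}
Assumption~\ref{a:leaf} follows from their Assumptions 4.4 and 4.5, which take $v_n=n^{-2/3+\nu}$. We do not need sub-Gaussian errors or their Assumption 4.6 on the number of trees.

Condition (B) is the centered form of their Assumption 4.9, which is the form they check numerically. The printed form omits $J$ and implies (B). It can hold only for $p=1$, since $K_aK_\ell\one=\one$.

Condition (A) is the second half of their Assumption 4.7, and we do not need the first half. Under a continuous design every $\cH_a$ equals $\one^\perp$, so (A) also forces $p=1$. Our proof for Algorithm A nevertheless has content for all $p$, because it uses the law of $X$ only through the counts \eqref{eq:count} below and $\bar F_k=O_P(n^{-1/2})$. For example, take a prime $q\ge p$ and the $n=q^2$ points with coordinates $((i+aj)\bmod q)/q$, $0\le i,j<q$. This fixed design satisfies (A), and the proof applies if $v_n\ge2/q$ and $\int_0^1f_k=0$.

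\paragraph{A Central Limit Theorem.}
A fit to feature $k$ alone would have the uncentered weights
\[
\rho_A=(\lambda^{-1}I+K_k)^{-1}\kappa,\qquad \rho_B=\kappa .
\]
The main step is to show that the other features change these weights very little. Put
\[
\delta_n=\Big(d_n+\frac{\log n}{nv_n}\Big)^{1/2}.
\]

\begin{lemma}[Comparison with One Feature]\label{lem:compare}
Under Assumptions~\ref{a:model}--\ref{a:inter} there are events $\Omega_n$, determined by $X$ and with $\Prob(\Omega_n)\to1$, on which \eqref{eq:fixed} has a unique solution, $r_E$ is centered, and
\[
\norm{r_E-\rho_E}\le C\delta_n\norm{\rho_E},\qquad
|r_E^\top F-c_Ef_k(t)|\le C\sqrt n\,d_n\delta_n\norm{\rho_E}+|\bar F_k| .
\]
\end{lemma}

\begin{theorem}[Asymptotic Normality]\label{thm:main}
Under Assumptions~\ref{a:model}--\ref{a:inter}, for $E\in\{A,B\}$ and every $k$ and $t$,
\[
\frac{\widehat f_E(t)-c_Ef_k(t)}{\norm{r_E}}=Z_n+\Delta_n,\qquad
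Z_n\dto\cN(0,\sigma^2),\qquad |\Delta_n|\le C\sqrt{nd_n^3}+o_P(1),
\]
where $\Delta_n=(r_E^\top F-c_Ef_k(t))/\norm{r_E}$. The limit \eqref{eq:claim} holds if and only if $\Delta_n\to0$ in probability. In particular, it holds whenever $d_n=o(n^{-1/3})$.
\end{theorem}

\begin{corollary}[Rate of Convergence]\label{cor:rate}
If also $v_n\asymp d_n\asymp n^{-1/3}$, then $\norm{r_E}\asymp n^{-1/3}$ on $\Omega_n$, and
$\E\big[(c_E^{-1}\widehat f_E(t)-f_k(t))^2;\,\Omega_n\big]=O(n^{-2/3})$.
\end{corollary}

We do not track how the constant depends on $p$.

\paragraph{The shift cannot be removed.}
Write $\{u\}$ for the fractional part of $u$.

\begin{proposition}[Counterexample]\label{prop:counter}
Take $p=1$, a uniform design, Gaussian errors and $f_1(u)=u-\frac12$. Let every tree have the $m=m_n$ leaves $[j/m,(j+1)/m)$, the last one closed, where $v_n=d_n=1/m$ satisfy Assumption~\ref{a:leaf}. Then for both algorithms and all $t\in[0,1)$,
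\[
\Delta_n=\sqrt{nd_n^3}\,\big(\tfrac12-\{mt\}\big)+o_P(1).
\]
At $t=0$, \eqref{eq:claim} therefore fails unless $d_n=o(n^{-1/3})$. For $m=\lceil n^{1/3}\rceil$ it fails at every $t\in[0,1)$.
\end{proposition}

With $m=\lceil n^{1/3}\rceil$, the example meets the assumptions that FTPH make for Algorithm B, including the $\Omega(n^{2/3})$ points per leaf of their Lemma 4.11. Their appendix asserts a same-feature bias of $O(1/n)$. Here that bias has order $n^{-1/3}$, the order of $\norm{r_E}$.

\paragraph{Other conditions on the features.}
The next two results are not used to prove Theorem~\ref{thm:main}. Put $G_a=F-F_a$.

\begin{proposition}[Independent Features]\label{prop:indep}
Let Assumptions~\ref{a:model}--\ref{a:leaf} hold with nonrandom laws $\cQ_n^{(a)}$, mutually independent features and $nv_n^2\to\infty$. Then Assumption~\ref{a:inter}(B) holds. For both algorithms, $\norm{r_E}/\norm{\rho_E}\to1$ in probability and
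\[
\widehat f_E(t)=\rho_E^\top\big(F_k+\epsilon+(1-c_E)G_k\big)+o_P(\norm{\rho_E}).
\]
If $d_n=o(n^{-1/3})$, the left side of \eqref{eq:claim} has a centered normal limit with variance
\[
\sigma^2+(1-c_E)^2\sum_{a\ne k}\Var f_a(x_1^{(a)}).
\]
\end{proposition}

Algorithm A leaves part of each other component in the residual, where it acts as extra noise. For Algorithm B, the expansion extends the counterexample with $m=\lceil n^{1/3}\rceil$ to every $p$, by adding independent uniform features.

\begin{proposition}[Dependent Features]\label{prop:free}
If the laws $\cQ_n^{(a)}$ are nonrandom, then Lemma~\ref{lem:compare} and Theorem~\ref{thm:main} hold for Algorithm B without Assumption~\ref{a:inter}.
\end{proposition}

\section{Conclusion}

To first order, the weights of an EBM component are those of a univariate smoother. This explains both its normal limit and its bias. Under our assumptions, with $d_n=o(n^{-1/3})$ and a consistent $\widehat\sigma$, the intervals $c_E^{-1}(\widehat f_E(t)\pm z_{1-\alpha/2}\widehat\sigma\norm{r_E})$ proposed by FTPH have asymptotic coverage $1-\alpha$. Leaves of length of order $n^{-1/3}$ give the rate $n^{-2/3}$, but the intervals can then undercover. As in earlier work on Boulevard, partitions chosen from the training responses remain outside the theory.

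\appendix

\section{Additional Literature}

\paragraph{Boosting and forests.}
The conditional use of Lindeberg's theorem is taken from \citet{zh} and FTPH. The idea that influence travels one leaf at a time and decays geometrically is in Lemma 4.1 of \citet{zh}, for $\lambda<1$. We expand in powers of $I-K_k$, which covers all $\lambda>0$. In dimension one, their condition (R1) already asks for leaves shorter than $n^{-1/3}$. Such undersmoothing is standard; see \citet{huang} for splines and \citet{cku} for forests. \citet{dd} prove a different limit theorem for boosting, centered at the population boosting path.

\paragraph{Additive models.}
That a component can be estimated as if the others were known is the oracle property \citep{mln,hkm}. \citet{bht} identify the null space of the backfitting equations for symmetric smoothers with spectrum in $[0,1]$. Inequality \eqref{eq:near} below is a quantitative form of their result. Appendix~\ref{app:free} combines a norm comparison of the kind used by \citet{stone} with matrix concentration as used by \citet{cdl}. Appendix~\ref{app:conv} is the standard argument of \citet{rs}.

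\section{Limiting Distribution}\label{app:main}

We prove Lemma~\ref{lem:compare}, Theorem~\ref{thm:main} and Corollary~\ref{cor:rate}. We take $n$ large and drop the subscript $E$.

\subsection{Preliminaries}

For intervals $U,V\subset[0,1]$, let $N_a(U)$ count the indices $i$ with $x_i^{(a)}\in U$. Let $N_{ak}(U,V)$ count those that also have $x_i^{(k)}\in V$. With probability $1-O(n^{-2})$, for all $U$ of length $|U|\ge v_n$ and all $V$,
\begin{align}
C^{-1}n|U|\le N_a(U)&\le Cn|U| &&(a\le p),\label{eq:count}\\
N_{ak}(U,V)&\le C\big(|U|\,N_k(V)+\log n\big)&&(a\ne k).\label{eq:pair}
\end{align}
Indeed, round the endpoints of $U$ inward or outward to multiples of $1/\lceil4/v_n\rceil$. This changes its length by a factor of at most two, so it suffices to treat at most $n^2$ fixed intervals $U$. Their counts have means of order $n|U|\ge n^{1/3}$, so Chernoff's bound gives \eqref{eq:count}.

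For \eqref{eq:pair}, condition on column $k$ of $X$. The intervals $V$ select at most $n^2$ nonempty index sets. For each one, $W=N_{ak}(U,V)$ is a sum of $N_k(V)$ independent indicators with means at most $c_2|U|/c_1$. Chernoff's bound gives $\Prob(W\ge6\E W+6\log_2n)\le n^{-6}$, and a union bound finishes the claim.

Let $\Omega_n$ be the event that \eqref{eq:count}, \eqref{eq:pair} and the condition in Assumption~\ref{a:inter} hold. Until Section~\ref{sub:clt}, the argument is deterministic on $\Omega_n$. The vector $\kappa$ and the rows of $K_a$ are probability vectors. Their entries, and hence their squared norms, are at most $C/(nv_n)$. Each averages over points within $d_n$ of its base point in the relevant feature. Consequently, with $R_a=(I-K_a)F_a$,
\begin{equation}\label{eq:lip}
\norm{R_a}_\infty\le Ld_n,\qquad |\kappa^\top F_k-f_k(t)|\le Ld_n .
\end{equation}

\subsection{Weights for One Feature}

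We claim that $\one^\top\rho=c$ and, uniformly on $\Omega_n$,
\begin{equation}\label{eq:rho}
\norm\rho\asymp\norm\kappa,\qquad c\le\norm\rho_1\le C\sqrt{nd_n}\,\norm\rho,\qquad \norm\rho_\infty=o(\norm\rho).
\end{equation}
By \eqref{eq:count}, $\kappa$ has at most $Cnd_n$ nonzero entries. Cauchy--Schwarz gives $1=\norm\kappa_1\le C\sqrt{nd_n}\norm\kappa$. Hence $\norm\kappa_\infty/\norm\kappa\le C\sqrt{nd_n}/(nv_n)\to0$. This proves the claim for Algorithm B.

For Algorithm A, $0\preceq K_k\preceq I$ gives $c\norm\kappa\le\norm\rho\le\lambda\norm\kappa$. The definition of $\rho$ rearranges to
\begin{equation}\label{eq:series}
\rho=c\kappa+c(I-K_k)\rho=\sum_{j\ge0}c^{j+1}(I-K_k)^j\kappa ,
\end{equation}
so $\one^\top\rho=c$. The vector $(I-K_k)^j\kappa$ has norm at most $\norm\kappa$ and is supported within $(j+1)d_n$ of $t$. Its $\ell_1$ norm is therefore at most $C\sqrt{(j+1)nd_n}\norm\kappa$. Since $c<1$, summing over $j$ gives the bound on $\norm\rho_1$. Finally, $\rho=\lambda(\kappa-K_k\rho)$ gives
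\[
\norm\rho_\infty\le\lambda\norm\kappa_\infty+C(nv_n)^{-1/2}\norm\rho=o(\norm\rho).
\]
This proves \eqref{eq:rho}. For both algorithms it follows that
\begin{equation}\label{eq:center}
\norm{\rho-J\rho}=c/\sqrt n\le C\sqrt{d_n}\,\norm\rho .
\end{equation}
For Algorithm A, \eqref{eq:series} gives $\rho^\top F_k=c\kappa^\top F_k+c\rho^\top R_k$. So for both algorithms \eqref{eq:lip} yields
\begin{equation}\label{eq:onebias}
|\rho^\top F_k-cf_k(t)|\le Ld_n(1+\norm\rho_1)\le C\sqrt{nd_n^3}\,\norm\rho .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:compare} for Algorithm A}

Since $\rho=\lambda(\kappa-K_k\rho)$, we have $J\rho\in\cH_k$. For $a\ne k$, the vector $F_a$ and the rows of $K_a$ lie in $\cH_a+\R\one$, which is orthogonal to $\cH_k$. Thus $K_aJ\rho=0$ and $F_a^\top J\rho=0$. By \eqref{eq:rA}, $r=J\rho$, and so $r^\top F=\rho^\top F_k-c\bar F_k$. Now apply \eqref{eq:center} and \eqref{eq:onebias}.\qed

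\subsection{Proof of Lemma~\ref{lem:compare} for Algorithm B}

On $p$-tuples $w$ of centered vectors, define
\[
(\cL w)_a=w_a+K_a\sum_{\ell\ne a}w_\ell,\qquad |w|=\max_a\norm{w_a}.
\]
The fixed-point equations read $\cL g=(K_aJy)_{a\le p}$.

\paragraph{Stability.} We first show that
\begin{equation}\label{eq:stable}
|w|\le C|\cL w| .
\end{equation}
Let $|w|=1$, $z=\cL w$ and $s=\sum_aw_a$. We may assume $|z|\le1$. The vectors
\[
K_a(s-w_a)=z_a-w_a\qquad\text{and}\qquad(I-K_a)(s-w_a)=s-z_a
\]
have a nonnegative inner product, because $K_a(I-K_a)\succeq0$. Summing over $a$ gives $\norm s^2\le\sum_az_a^\top(s+w_a)\le C|z|$. Since $(I-K_a)w_a=z_a-K_as$, we obtain
\begin{equation}\label{eq:near}
\norm s+\max_a\norm{(I-K_a)w_a}\le C|z|^{1/2}.
\end{equation}
For $\ell\ne a$, condition (B) now gives $\norm{K_aw_\ell}\le\norm{K_aK_\ell w_\ell}+C|z|^{1/2}\le c_3+C|z|^{1/2}$. As $w_a=z_a-\sum_{\ell\ne a}K_aw_\ell$, it follows that $1\le(p-1)c_3+C|z|^{1/2}$. This proves \eqref{eq:stable}. In particular $\cL$ is invertible, so \eqref{eq:fixed} has a unique solution.

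\paragraph{Smoothing along another feature.}
Fix $a\ne k$, and let $\one_V$ be the indicator vector of $\{i:x_i^{(k)}\in V\}$. The entries of $K_a\one_{V'}$ are averages of ratios $N_{ak}(U,V')/N_a(U)$ over leaves $U$. For intervals $V\subset V'$, \eqref{eq:count} and \eqref{eq:pair} therefore give
\[
\one_V^\top K_a\one_{V'}\le CN_k(V)\Big(\frac{N_k(V')}n+\frac{\log n}{nv_n}\Big)
=C\,\one_V^\top\Big(\frac{\one\one^\top}n+\frac{\log n}{nv_n}I\Big)\one_{V'} .
\]
The weight $\kappa_i$ is nonincreasing as $x_i^{(k)}$ moves away from $t$ on either side. Hence $\kappa$ is a nonnegative combination of indicators of nested intervals. By bilinearity and \eqref{eq:rho},
\begin{equation}\label{eq:spread}
\norm{K_a\kappa}^2\le\kappa^\top K_a\kappa\le C\Big(\frac1n+\frac{\log n}{nv_n}\norm\kappa^2\Big)\le C\delta_n^2\norm\kappa^2 .
\end{equation}

\paragraph{The weights.}
Let $h$ be the tuple with $h_k=J\kappa$ and all other entries zero, and let $u=\cL^{-1}h$. At the fixed point $K_ae_a=g_a$, so
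\[
\widehat f(t)=\sum_a(\cL u)_a^\top e_a=\sum_au_a^\top\Big(e_a+\sum_{\ell\ne a}g_\ell\Big)=\sum_au_a^\top Jy .
\]
Thus $r=\sum_au_a$, which is centered. Put $w=u-h$. Then $(\cL w)_k=0$ and $(\cL w)_a=-JK_a\kappa$ for $a\ne k$. By \eqref{eq:stable} and \eqref{eq:spread}, $|w|\le C\delta_n\norm\kappa$. Since $r=J\kappa+\sum_aw_a$, the first bound of the lemma follows from \eqref{eq:center}.

\paragraph{The bias.}
The $a$-th equation of $\cL u=h$ can be written $r=h_a+(I-K_a)(r-u_a)$. Take its inner product with $F_a$ and sum over $a$:
\begin{equation}\label{eq:bias}
r^\top F=\kappa^\top F_k-\bar F_k+\sum_a(r-u_a)^\top R_a .
\end{equation}
Here $\norm{r-u_a}_1\le\norm{J\kappa}_1+p\sqrt n\,|w|\le C\sqrt n\,\delta_n\norm\kappa$, using $\norm{J\kappa}_1\le2$ and \eqref{eq:rho}. The second bound of the lemma now follows from \eqref{eq:lip}.\qed

\subsection{Asymptotic Normality}\label{sub:clt}

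\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $r$ is centered, the stated decomposition holds with $Z_n=r^\top\epsilon/\norm r$. By Lemma~\ref{lem:compare} and \eqref{eq:rho}, uniformly on $\Omega_n$ we have $\norm r/\norm\rho\to1$ and
\[
\norm r_\infty\le\norm\rho_\infty+\norm{r-\rho}\le\eta_n\norm r
\]
for some numbers $\eta_n\to0$. Given $X\in\Omega_n$, the weights are fixed and the errors are i.i.d. The Lindeberg sum at level $\gamma>0$ is at most $\E[\epsilon_1^2;\,|\epsilon_1|>\gamma/\eta_n]$, which tends to zero. So for every real $\theta$, $\E[e^{i\theta Z_n}\mid X]\to e^{-\sigma^2\theta^2/2}$ uniformly on $\Omega_n$. This gives the limit of $Z_n$. Since $\Delta_n$ is determined by $X$, it also gives
\[
\E e^{i\theta(Z_n+\Delta_n)}=e^{-\sigma^2\theta^2/2}\,\E e^{i\theta\Delta_n}+o(1),
\]
however these variables are defined off $\Omega_n$. Hence \eqref{eq:claim} is equivalent to $\Delta_n\to0$ in probability. Finally, Lemma~\ref{lem:compare} and \eqref{eq:rho} give, on $\Omega_n$,
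\[
|\Delta_n|\le C\sqrt{nd_n^3}+C\sqrt{d_n^2\log n/v_n}+C\sqrt{nd_n}\,|\bar F_k| .
\]
The second term tends to zero by Assumption~\ref{a:leaf}, and the third is $O_P(\sqrt{d_n})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
On $\Omega_n$ we have $\norm r\asymp\norm\kappa$ and $(Cnd_n)^{-1}\le\norm\kappa^2\le C/(nv_n)$. The conditional mean square of $\widehat f(t)-cf_k(t)$ is $\norm r^2(\sigma^2+\Delta_n^2)\le C(n^{-2/3}+\bar F_k^2)$, and $\E\bar F_k^2=O(1/n)$.
\end{proof}

\paragraph{Small changes to the kernels.}
The operators $\lambda^{-1}I+K$ and $\cL$ have inverses of bounded norm. Changing $K_a$ and $\kappa$ by $O(1/n)$ in norm, with trees still centered, therefore changes $r$ by $O(1/n)$. It changes $r^\top y$ by $O_P(n^{-1/2})=o_P(\norm r)$, so limits in distribution are unaffected. This covers trees that predict zero in a leaf missed by the subsample, when a miss has probability $O(1/n)$ as in FTPH.

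\section{Sharpness and Extensions}

\subsection{Proof of Proposition~\ref{prop:counter}}

Here $K_1\kappa=\kappa$, so $r_E=c_EJ\kappa$. The leaf of $t$ contains $N=(1+o_P(1))n/m$ points, and
\[
\norm{J\kappa}^2=1/N-1/n=(1+o_P(1))\,m/n .
\]
Given $N$, these points are independent and uniform on the leaf, whose midpoint is $t+(\frac12-\{mt\})/m$. Hence
\[
\kappa^\top JF-f_1(t)=\frac{\frac12-\{mt\}}m+O_P\Big(\frac1{m\sqrt N}\Big)+O_P(n^{-1/2}).
\]
Dividing by $\norm{J\kappa}$ gives the formula for $\Delta_n$.

The sequence $m=\lceil n^{1/3}\rceil$ takes every positive integer value and has $nd_n^3\to1$. By Theorem~\ref{thm:main}, \eqref{eq:claim} would force $\{mt\}\to\frac12$ along all integers $m$. But then the distance from $2mt$ to the integers would tend to zero, contradicting $\{2mt\}\to\frac12$.\qed

The example can be adjusted so that $I-K_1$ is invertible on $\one^\perp$, as the closed form of FTPH requires. Give probability $1/n$ to the grid shifted by half a leaf. When all half-leaves are occupied, only constant vectors are fixed by both projectors. The kernels change by $O(1/n)$, so the conclusion stands.

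\subsection{Proof of Proposition~\ref{prop:indep}}

Suppose a random symmetric matrix $M$ has $M\one=0$, and its law is invariant under relabeling the sample. Then $\E M=(\E\tr M)J/(n-1)$. Apply this to $JK_a$, whose trace is at most $1/v_n$, and to $R_aR_a^\top$, whose trace is at most $nL^2d_n^2$. For any vector $z$ independent of column $a$ of $X$,
\begin{equation}\label{eq:exch}
\E\big[\norm{K_a^{1/2}Jz}^2\mid z\big]\le\frac{2\norm z^2}{nv_n},\qquad
\E\big[(z^\top R_a)^2\mid z\big]\le2L^2d_n^2\norm z^2 .
\end{equation}
For $\ell\ne a$, sum the first bound over the columns of $K_\ell$ and use $\tr K_\ell^2\le1/v_n$. This gives $\E\norm{K_aJK_\ell}^2\le2/(nv_n^2)\to0$, so Assumption~\ref{a:inter}(B) holds. The estimates \eqref{eq:rho}, \eqref{eq:center} and \eqref{eq:onebias} remain available for both algorithms, since they used only \eqref{eq:count} for feature $k$.

Call a vector \emph{small} if its norm is $O_P(\norm\rho/\sqrt{nv_n})$. Write $\approx$ for equality up to $o_P(\norm\rho)$. The vector $\rho$ depends only on column $k$. So for $a\ne k$, \eqref{eq:exch} shows that $K_a^{1/2}J\rho$ is small and $\rho^\top R_a\approx0$. For every $a$ it also gives $\norm{K_a^{1/2}JG_a}=O_P(v_n^{-1/2})$. Since $d_n^2/v_n\to0$ and $nv_n^2\to\infty$, Cauchy--Schwarz shows that every small $z$ satisfies
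\[
z^\top R_a\approx0,\qquad z^\top K_a^{1/2}JG_a\approx0 .
\]

For Algorithm B, \eqref{eq:stable} shows that each $w_a=u_a-h_a$ is small. Thus $r-u_k$ is small, and so is $r-u_a-J\kappa$ for $a\ne k$. As $R_a$ is centered, \eqref{eq:bias} gives $r^\top F\approx\rho^\top JF_k$.

For Algorithm A, the vector $r-J\rho=-(\lambda^{-1}I+K)^{-1}\sum_{a\ne k}K_aJ\rho$ is small. Take the inner product of $(\lambda^{-1}I+K)r=J\kappa$ with $F$, and use $K_aF=F_a-R_a+K_aG_a$:
\begin{align*}
c^{-1}r^\top F&=\kappa^\top JF+\sum_ar^\top R_a-\sum_ar^\top K_aJG_a\\
&\approx\kappa^\top JF+\rho^\top R_k-\rho^\top K_kJG_k
=c^{-1}\rho^\top JF_k+\lambda^{-1}\rho^\top JG_k .
\end{align*}
The last step uses \eqref{eq:series} and $\kappa-K_k\rho=\lambda^{-1}\rho$. Note that $c/\lambda=1-c$.

In both cases, deleting $J$ costs $O_P(n^{-1/2})\approx0$. Also $\norm{r-\rho}=o_P(\norm\rho)$, so $r^\top\epsilon\approx\rho^\top\epsilon$ by Chebyshev's inequality. This proves the expansion. The entries of $\epsilon+(1-c)G_k$ are i.i.d., have mean zero and the stated variance, and are independent of $\rho$. The limit follows from \eqref{eq:rho}, \eqref{eq:onebias} and Lindeberg's theorem as in Section~\ref{sub:clt}.\qed

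\subsection{Proof of Proposition~\ref{prop:free}}\label{app:free}

Condition (B) was used only to pass from \eqref{eq:near} to \eqref{eq:stable}. We replace that step with the following case of the matrix Chernoff bound \citep[Theorem 1.1]{tropp}. If $\phi_1,\dots,\phi_n$ are i.i.d.\ in $\R^D$ with $\E\phi_1\phi_1^\top=I$ and $\norm{\phi_1}^2\le R$, then $\sum_i\phi_i\phi_i^\top\succeq\frac n2I$ with probability at least $1-De^{-n/(8R)}$.

Fix one partition per feature. Consider the functions $\psi(x)=\psi_0+\sum_a\psi_a(x^{(a)})$, where $\psi_0$ is a constant and each $\psi_a$ is constant on leaves with Lebesgue integral zero. They form a space of dimension at most $C/v_n$, and
\[
\frac{v_n}{p+1}\sup\psi^2\le\psi_0^2+\sum_a\int\psi_a^2=\int\psi^2\le c_1^{-1}\E\psi(x_1)^2 .
\]
An orthonormal basis of this space for the law of $x_1$ therefore satisfies the hypothesis with $R=C/v_n$. Except with probability $o(1)$, uniformly in the partitions, all such $\psi$ satisfy $\sum_i\psi(x_i)^2\ge\frac12c_1n\sum_a\int\psi_a^2$. Call the tuple of partitions \emph{good} when this holds. By Fubini's theorem and Markov's inequality, with probability tending to one the good tuples have mass at least $\frac12$ under $\bigotimes_a\cQ_n^{(a)}$. Use this event in $\Omega_n$ in place of (B).

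For centered $w_a$, we can write $S_aw_a=J(\psi_a(x_i^{(a)}))_{i\le n}$ with $\psi_a$ as above. By \eqref{eq:count}, $\norm{S_aw_a}^2\le Cn\int\psi_a^2$. A good tuple therefore satisfies $\max_a\norm{S_aw_a}\le C\norm{\sum_aS_aw_a}$. In the setting of \eqref{eq:near},
\[
\E_\cQ\sum_a\norm{(I-S_a)w_a}^2=\sum_aw_a^\top(I-K_a)w_a\le C|z|^{1/2}.
\]
So some good tuple has $\norm{(I-S_a)w_a}\le C|z|^{1/4}$ for all $a$. Then $1=|w|\le C\norm s+C|z|^{1/4}\le C|z|^{1/4}$, which gives \eqref{eq:stable}.\qed

\section{Finite Sample Convergence}\label{app:conv}

The limit \eqref{eq:claim} concerns the fixed point, so nothing above relies on convergence of the iterates. For completeness, we prove that convergence here. The pseudocode of FTPH also clips each tree. Their fixed-point formulas do not involve the clipping level, and we treat the recursion without clipping.

\begin{proposition}
Fix the sample and let Assumption~\ref{a:integrity} hold. Suppose all leaves are occupied and, for Algorithm B, that $\cL$ is invertible, as is the case on $\Omega_n$. Then the iterates converge almost surely to the solution $g^*$ of \eqref{eq:fixed}, and the prediction at $t$ converges almost surely to $\widehat f_E(t)$.
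\end{proposition}

\begin{proof}
Constants here may depend on the sample. On $(\one^\perp)^p$ write $e(g)=e(0)-\mathsf Tg$, $\mathsf K=\operatorname{diag}(K_1,\dots,K_p)$ and $M=I+\mathsf{KT}$. After the burn-in, the error $D_b=g^{(b)}-g^*$ satisfies
\[
D_b=D_{b-1}-b^{-1}MD_{b-1}+b^{-1}\xi_b,\qquad \E[\xi_b\mid\text{past}]=0,\qquad\norm{\xi_b}\le C(1+\norm{D_{b-1}}).
\]
The eigenvalues of $M$ are those of the symmetric matrix $I+\mathsf K^{1/2}\mathsf T\mathsf K^{1/2}$. They are positive: for Algorithm A, $\mathsf T\succeq0$; for Algorithm B, $\mathsf T\succeq-I$ and $M=\cL$ is invertible. So $H=\int_0^\infty e^{-sM^\top}e^{-sM}\,ds$ is positive definite and satisfies $HM+M^\top H=I$. For $V_b=D_b^\top HD_b$ and large $b$,
\[
\E[V_b\mid\text{past}]\le V_{b-1}-\norm{D_{b-1}}^2/(2b)+C/b^2 .
\]
Thus $V_b+C\sum_{j>b}j^{-2}$ is eventually a nonnegative supermartingale, and $\sum_b\norm{D_{b-1}}^2/b<\infty$ almost surely. Hence $V_b$ converges, and its limit is zero.

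The prediction at $t$ after $b$ rounds is $b^{-1}\sum_{j\le b}\zeta_j^\top e_k(g^{(j-1)})$, where $\zeta_j$ is the weight vector of the $j$-th centered tree at $t$. These vectors are bounded and eventually i.i.d.\ with mean $J\kappa$. The strong law of large numbers gives the limit $\kappa^\top e_k(g^*)$.
\end{proof}

\end{document}
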